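# Metropolis–Hastings estimators with estimated weights on a finite state space: a short martingale proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Metropolis–Hastings average weights each accepted state by the time the chain stays there. These times may be replaced by their conditional expectations, which act as importance weights, or by estimates of those expectations computed from the same run. For a finite state space, Iliopoulos and Malefaki showed that the estimated weights give a strongly consistent and asymptotically normal estimator which, for independence proposals, is asymptotically at least as efficient as the one using exact weights. We give a short proof of their theorem for irreducible chains on a finite state space. The estimator compares the number of acceptances of each state with its compensator, so its error is to first order a martingale, and its asymptotic variance can be read off a single transition. We also restore a centring omitted from the printed variance formula and determine exactly when the efficiency gain for independence proposals is strict.

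*Key words and phrases:* Metropolis–Hastings algorithm, estimated importance weights, martingale central limit theorem, variance reduction.

## 1 Introduction

The Metropolis–Hastings (MH) algorithm (Metropolis et al., 1953; Hastings, 1970) explores a target distribution by proposing moves and accepting some of them. Its output can be recorded as a list of accepted states together with their holding times. This suggests keeping the states and looking for better weights than the holding times.

Let the target $\pi$ have a finite support $\mathcal X$ with at least two points, and let $q(z|x)$ be the proposal distribution. Put
$$c(x,z)=\min\{\pi(x)q(z|x),\ \pi(z)q(x|z)\},\qquad x,z\in\mathcal X .$$
From the state $x$, the algorithm proposes and accepts $z$ with probability $c(x,z)/\pi(x)$. A proposal equal to $x$ counts as accepted, and a proposal outside $\mathcal X$ is rejected. We assume throughout that the chain is irreducible on $\mathcal X$, as it is when every $q(\cdot|x)$ is positive on $\mathcal X$. Its initial distribution on $\mathcal X$ is arbitrary. The case $q(z|x)=q(z)$ is the independence MH (IMH) algorithm.

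Let $p(x)=\sum_z c(x,z)/\pi(x)>0$ be the acceptance probability at $x$, let $\kappa=1/\sum_{x,z}c(x,z)$, and define
$$g(x)=\kappa\pi(x)p(x),\qquad g(z|x)=\frac{c(x,z)}{\pi(x)p(x)},\qquad w(x)=\frac{\pi(x)}{g(x)}=\frac1{\kappa p(x)} .$$
Write $X_0,X_1,\ldots$ for the accepted states and $\xi_0,\xi_1,\ldots$ for their holding times, and set $\mathcal F_i=\sigma(X_0,\xi_0,\ldots,X_{i-1},\xi_{i-1},X_i)$. The following description is known (Malefaki and Iliopoulos, 2008; Douc and Robert, 2011).

**Proposition 1.** *Given $\mathcal F_i$, the variables $\xi_i$ and $X_{i+1}$ are independent, $\xi_i$ is geometric on $\{1,2,\ldots\}$ with success probability $p(X_i)$, and $X_{i+1}\sim g(\cdot|X_i)$. The chain $(X_i)$ is irreducible and reversible with respect to $g$.*

Indeed, from $x$, the probability of $k-1$ rejections followed by the acceptance of $z$ is $\{1-p(x)\}^{k-1}p(x)\,g(z|x)$. Moreover, $g(x)g(z|x)=\kappa c(x,z)$ is symmetric, and for $x\ne z$ it is positive exactly when the MH chain can move from $x$ to $z$.

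For a real function $h$ on $\mathcal X$, the MH and importance sampling estimators of $E_\pi(h)$ based on $n$ accepted states are
$$\hat h_{MH}=\frac{\sum_{i=1}^n\xi_ih(X_i)}{\sum_{i=1}^n\xi_i},\qquad \hat h_{IS}=\frac{\sum_{i=1}^nw(X_i)h(X_i)}{\sum_{i=1}^nw(X_i)} .$$
Their errors, multiplied by $n^{1/2}$, are asymptotically normal with variances denoted by $\sigma^2_{MH}(h)$ and $\sigma^2_{IS}(h)$. This is proved again below. Since $w$ is seldom available, Malefaki and Iliopoulos (2008) proposed estimating it from the run. Iliopoulos and Malefaki (2013, Theorem 1) established the limit theory of the resulting estimator and compared it with $\hat h_{IS}$ for the IMH algorithm.

Theirs is the only proof we know of. It starts from a joint central limit theorem in dimension $2|\mathcal X|$, whose covariance entries are infinite series of multistep transition probabilities. It applies the delta method and then rearranges the series, using reversibility, until the autocovariances cancel. An induction on determinants completes the comparison. The proof given here replaces the multivariate limit theorem, the differentiation and the series by a shift of one summation index, which exhibits a martingale. A sum of squares replaces the determinants.

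Several ingredients come from earlier work. Grouping the estimator by states, and reducing the comparison to positivity of the transition matrix, are taken from Iliopoulos and Malefaki (2013). That positivity is also proved by Doucet et al. (2015), extending Baxendale (2005, Lemma 3.1), from whom we borrow the integral representation of a minimum. Subtracting a compensator from a count is classical (see Aalen, 1978). So is the use of the Poisson equation (Gordin and Lifšic, 1978; for MH estimators, see Delmas and Jourdain, 2009), which we need only for $\hat h_{IS}$ and $\hat h_{MH}$. Two related estimators reweight all proposals, including the rejected ones. That of Rudolf and Sprungk (2020) has conditionally centred terms, and hence an asymptotic variance free of autocovariances. That of Schuster and Klebanov (2021) has a mixture denominator similar to $\hat g_n$ below, but their limit theorems concern its version with exact weights.

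Section 2 rewrites the estimator and states the theorem. Section 3 gives two examples, and Section 4 comments on the argument. The proof is in the Appendix.

## 2 The estimated weights and the main result

The estimator of Malefaki and Iliopoulos (2008) is
$$\hat h_{\hat w}=\frac{\sum_{i=1}^n\hat w(X_i)h(X_i)}{\sum_{i=1}^n\hat w(X_i)},\qquad \kappa\hat w(x)=\frac{\sum_{j=1}^n\xi_j}{\sum_{j=1}^n\xi_j\min\{q(X_j|x)/\pi(X_j),\ q(x|X_j)/\pi(x)\}} .$$
The minimum equals $c(X_j,x)/\{\pi(X_j)\pi(x)\}=p(X_j)g(x|X_j)/\pi(x)$. We therefore introduce two estimates of $g$,
$$\bar g_n(x)=\frac1n\sum_{i=1}^n\mathbf 1(X_i=x),\qquad \hat g_n(x)=\frac1n\sum_{i=1}^n\xi_i\,p(X_i)\,g(x|X_i).$$
Then $\hat w$ is proportional to $\pi/\hat g_n$. Whenever $\hat g_n>0$ on $\mathcal X$, grouping terms by state gives
$$\hat h_{\hat w}=\frac{\sum_x h(x)\pi(x)\,\bar g_n(x)/\hat g_n(x)}{\sum_x\pi(x)\,\bar g_n(x)/\hat g_n(x)} .\tag{1}$$
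If $\bar g_n$ and $\hat g_n$ agreed, (1) would be exactly $E_\pi(h)$, so the error comes entirely from their difference. Now $n\bar g_n(x)$ counts the acceptances of $x$, while $n\hat g_n(x)$ adds up, over the iterations of the algorithm, the conditional probabilities of accepting $x$. Up to a bounded end term, the difference of these two quantities is a martingale.

**Theorem 1.** *Let $\mathcal X$ be finite and the MH chain irreducible, and put $b=w\{h-E_\pi(h)\}$. For every initial distribution on $\mathcal X$:*

*(a) $\hat h_{\hat w}\to E_\pi(h)$ almost surely.*

*(b) $n^{1/2}\{\hat h_{\hat w}-E_\pi(h)\}\xrightarrow{d}\mathcal N(0,\sigma^2_{\hat w}(h))$, where*
$$\sigma^2_{\hat w}(h)=Var_g\{b(X_0)\}-E_g\left[\frac{E\{b(X_1)|X_0\}^2}{\kappa w(X_0)}\right].$$

*(c) For the IMH algorithm, $\sigma^2_{\hat w}(h)\le\sigma^2_{IS}(h)\le\sigma^2_{MH}(h)$. With $r=q/\pi$, the first inequality is an equality if and only if*
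$$E_\pi(h\,|\,r=s)=E_\pi(h)\quad\text{for every value $s$ taken by $r$ on $\mathcal X$.}\tag{2}$$
*In every other case, $\sigma^2_{\hat w}(h)<\sigma^2_{IS}(h)$ and $\sigma^2_{\hat w}(h)<\sigma^2_{MH}(h)$.*

This is Theorem 1 of Iliopoulos and Malefaki (2013) with two corrections. First, their formula in (b) is printed with $Var_g\{w(X_0)h(X_0)\}$ as its first term. It agrees with ours when $E_\pi(h)=0$, the normalization adopted in their proof. Second, their part (c) asserts strict inequality without excluding (2). If $r$ is one-to-one, (2) just says that $h$ is constant. The next section shows that both corrections are necessary.

## 3 Examples

### 3.1 Independence Metropolis–Hastings: two states

Take $\pi=(1/2,1/2)$ and $q=(1/4,3/4)$. Then $p=(1/2,1)$, $g=(1/3,2/3)$ and $w=(3/2,3/4)$. For $h=(1,-1)$ we have $E\{b(X_1)|X_0\}=b(X_0)/4$. Theorem 1(b) and formula (5) below give
$$\sigma^2_{\hat w}(h)=\frac{69}{64}<\sigma^2_{IS}(h)=\frac{15}{8}<\sigma^2_{MH}(h)=\frac94 .$$
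For $h\equiv1$ the estimator is identically one, whereas the uncentred formula would assign it the variance $Var_g(w)=1/8$.

### 3.2 Independence Metropolis–Hastings: tied ratios

If $q=\pi$, every proposal is accepted and all weights are constant. The three estimators then coincide for every $h$, so neither inequality in (c) is strict.

Equality in the first inequality can also occur with $q\neq\pi$ and nonconstant $h$. Let $\pi$ be uniform on $\{-1,0,1\}$, let $q=(1/4,1/2,1/4)$, and let $h(x)=x$. Condition (2) holds by symmetry, and
$$\sigma^2_{\hat w}(h)=\sigma^2_{IS}(h)=\frac{20}{27}<\sigma^2_{MH}(h)=\frac{25}{27}.$$

## 4 Discussion

The proof explains why $\sigma^2_{\hat w}(h)$ contains no series of autocovariances. To first order, estimating the weights replaces the term $b(X_{i+1})$ in the importance sampling error by
$$b(X_{i+1})-\xi_i\,p(X_i)\,E\{b(X_{i+1})|X_i\}.$$
Since $\xi_ip(X_i)$ has conditional mean one, these terms are martingale differences, and so they are uncorrelated. For the IMH algorithm the autocovariances removed in this way are nonnegative, and removing them can only help.

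Finiteness of $\mathcal X$ allows us to replace $1/\hat g_n$ by $1/g$ one state at a time. On a general state space this step would need a separate argument, and we make no claim about that case.

## Appendix: Proof of Theorem 1

We use the ergodic theorem for finite irreducible Markov chains and the following standard form of the martingale limit theorems (Hall and Heyde, 1980, Theorem 2.18 and Corollary 3.1).

> Let $D_i$ be $\mathcal F_{i+1}$-measurable, with $E(D_i|\mathcal F_i)=0$ and $\sup_iE(D_i^4)<\infty$. Suppose that $n^{-1}\sum_{i=1}^nE(D_i^2|\mathcal F_i)$ converges almost surely to a constant $\sigma^2\ge0$. Then $n^{-1}\sum_{i=1}^nD_i\to0$ almost surely and $n^{-1/2}\sum_{i=1}^nD_i\xrightarrow{d}\mathcal N(0,\sigma^2)$.

For real functions $u,v$ on $\mathcal X$, write $Gu(x)=\sum_zg(z|x)u(z)$ and
$$M_n(u,v)=\sum_{i=1}^n\Big[\{u(X_{i+1})-Gu(X_i)\}+\{\xi_ip(X_i)-1\}v(X_i)\Big].$$
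By Proposition 1, the two parts of the $i$th summand are independent and centred given $\mathcal F_i$. Their conditional variances are $G(u^2)-(Gu)^2$ and $(1-p)v^2$, evaluated at $X_i$. The fourth moments are bounded because $\mathcal X$ is finite and $p>0$. The ergodic theorem, the identity $E_g\{G(u^2)\}=E_g(u^2)$ and the quoted result now give
$$\frac{M_n(u,v)}n\xrightarrow{a.s.}0,\qquad \frac{M_n(u,v)}{n^{1/2}}\xrightarrow{d}\mathcal N\Big(0,\ E_g\{u^2-(Gu)^2+(1-p)v^2\}\Big).\tag{3}$$

**(a)** For every $u$, shifting the index in $\sum_i u(X_i)$ by one yields
$$\begin{aligned}n\sum_xu(x)\{\bar g_n(x)-\hat g_n(x)\}&=\sum_{i=1}^n\{u(X_i)-\xi_ip(X_i)Gu(X_i)\}\\&=M_n(u,-Gu)+u(X_1)-u(X_{n+1}).\end{aligned}\tag{4}$$
Take $u$ to be the indicator of a state $x$. By (3), the difference $\bar g_n(x)-\hat g_n(x)$ tends to zero almost surely and is $O_p(n^{-1/2})$. The ergodic theorem gives $\bar g_n\to g$, so $\hat g_n\to g>0$ almost surely as well. Hence (1) holds for all large $n$. Its numerator tends to $E_\pi(h)$ and its denominator tends to one.

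**(b)** Put $f=h-E_\pi(h)$. Since $\sum_x\pi(x)f(x)=0$, equation (1) gives
$$\hat h_{\hat w}-E_\pi(h)=\sum_x\frac{\pi(x)f(x)}{\hat g_n(x)}\{\bar g_n(x)-\hat g_n(x)\}\ \Big/\ \sum_x\pi(x)\frac{\bar g_n(x)}{\hat g_n(x)} .$$
By the proof of (a), the denominator tends to one, $\pi f/\hat g_n\to b$, and each difference in braces is $O_p(n^{-1/2})$. Thus (4) with $u=b$ shows that
$$n^{1/2}\{\hat h_{\hat w}-E_\pi(h)\}=n^{-1/2}M_n(b,-Gb)+o_p(1).$$
By (3), the limit is centred normal with variance
$$E_g\{b^2-(Gb)^2+(1-p)(Gb)^2\}=E_g(b^2)-E_g\{p\,(Gb)^2\}.$$
This is the stated formula, because $E_g(b)=0$ and $p=1/(\kappa w)$.

**(c)** We first obtain the other two variances from (3). By reversibility, $G$ is self-adjoint for the inner product $\langle u,v\rangle=E_g(uv)$. By irreducibility, the kernel of $I-G$ consists of the constants. As $b$ is orthogonal to them, there is a function $u$ with $u-Gu=b$. Using $f=\kappa pb$ and $1=\kappa pw$, and shifting the index as in (4), we get
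$$\hat h_{IS}-E_\pi(h)=\frac{M_n(u,0)+O(1)}{\sum_{i=1}^nw(X_i)},\qquad \hat h_{MH}-E_\pi(h)=\frac{M_n(u,b)+O(1)}{\sum_{i=1}^nw(X_i)+M_n(0,w)} .$$
Both denominators, divided by $n$, tend to $E_g(w)=1$ almost surely. Since $u=b+Gu$, (3) gives asymptotic normality with
$$\sigma^2_{IS}(h)=E_g(b^2)+2\langle b,Gu\rangle,\qquad \sigma^2_{MH}(h)=\sigma^2_{IS}(h)+E_g\{(1-p)b^2\}.\tag{5}$$
Hence $\sigma^2_{IS}(h)\le\sigma^2_{MH}(h)$, and
$$\sigma^2_{IS}(h)-\sigma^2_{\hat w}(h)=2\langle b,Gu\rangle+E_g\{p\,(Gb)^2\}.\tag{6}$$

For the IMH algorithm, $c(x,z)=\pi(x)\pi(z)\min\{r(x),r(z)\}$, and $r>0$ by irreducibility. Writing the minimum as $\int_0^\infty\mathbf 1(r(x)>t)\mathbf 1(r(z)>t)\,dt$, we find that for every $v$,
$$\langle v,Gv\rangle=\kappa\sum_{x,z}c(x,z)v(x)v(z)=\kappa\int_0^\infty\Big\{\sum_{x:\,r(x)>t}\pi(x)v(x)\Big\}^2dt\ \ge0 .\tag{7}$$
The eigenvalues $\lambda$ of the stochastic matrix $G$ therefore lie in $[0,1]$, so the eigenvalues $\lambda(1-\lambda)$ of $(I-G)G$ are nonnegative. Thus $\langle b,Gu\rangle=\langle u,(I-G)Gu\rangle\ge0$, and (6) is nonnegative.

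It remains to identify the equality case. If $Gb\ne0$, the last term of (6) is positive. If $Gb=0$, both terms vanish, since $\langle b,Gu\rangle=\langle Gb,u\rangle$. As $G$ is nonnegative definite, $Gb=0$ is equivalent to $\langle b,Gb\rangle=0$. By (7), this holds exactly when $\pi b$ sums to zero over each set $\{r>t\}$, $t>0$, or equivalently over each level set of $r$. Finally, $p(x)=\sum_z\pi(z)\min\{r(x),r(z)\}$ depends on $x$ only through $r(x)$, so $w=1/(\kappa p)$ is a positive constant on each level set. The condition thus says that $\pi f$ sums to zero over each level set of $r$, which is (2). $\qquad\blacksquare$
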